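\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rem}{\medskip\noindent{\bf Remark:} }

\title{A Short Proof of Nearly Optimal Variational Contraction for High Dimensional Regression with Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bai, Song and Cheng that, in sparse linear regression with a Student-$t$ prior, the variational posterior contracts at the rate $\sqrt{s\log(p\vee n)/n}$. The assumptions are unchanged. The proof studies one nonnegative function of the coefficients: the positive part of the log-likelihood ratio plus a multiple of the effective model size. Jensen's inequality bounds its mean in terms of the variational objective, and a pointwise calculation shows that it is large away from the truth. Markov's inequality then gives the theorem. No tests, truncated distributions or results on the exact posterior are needed. The mean-field structure is not needed either, so the conclusion holds for every distribution whose centered objective is $O(s\log(p\vee n))$.
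\end{abstract}

\section{INTRODUCTION}

Bayesian methods for high dimensional linear regression express sparsity through the prior. A spike-and-slab prior sets most coefficients exactly to zero \citep{MB}, whereas a shrinkage prior only makes them very small \citep{CPS}. With suitable tuning, both give posteriors that contract at a nearly optimal rate \citep{CSV,SL}. Sampling from these posteriors is expensive, and variational inference \citep{BKM} replaces it by optimization over a tractable family. One must then show that the approximation keeps the rate.

For spike-and-slab priors, \citet{RS} showed this by transferring exponential bounds from the exact posterior. For the Student-$t$ shrinkage prior, it is the main theorem of \citet{BSC}. Their argument constructs tests from the least squares fits of all small submodels, following \citet{SL}. It restricts the prior and the variational posterior to a set of nearly sparse vectors, applies the method of \citet{PBY} there, and bounds the terms created by the restriction. The discarded mass is handled separately, by a coordinatewise entropy bound and the Chebyshev and Chernoff inequalities.

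More direct arguments have recently appeared for priors with a point mass at zero. \citet{LGL} treat mixtures of product distributions by a chi-square union bound over supports, for a prior inclusion probability $p^{-a}$ with $a>11$. The closest work to ours is \citet{HZZ}. They compare the objective with its value at an oracle distribution, derive a Lasso-type basic inequality through the variational mean, bound the expected model size by a change of measure, and use the product form of the variational family to pass from prediction error to estimation error. The contraction theorems of these two papers do not cover a continuous shrinkage prior.

In this work, we prove the theorem of \citet{BSC} from the usual oracle comparison and two short lemmas. Like \citet{HZZ}, we control the model size by a change of measure. The further simplification is to include the \emph{positive part} of the log-likelihood ratio $\ell$ in the same step. This costs only a factor of two, because $e^{\ell_+-\ell}\leq 1+e^{-\ell}$ and the likelihood ratio $e^{-\ell}$ has mean one. The quantity controlled is then nonnegative, so Markov's inequality applies, and what remains is a calculation about a single vector $\beta$. We never have to examine the mean, the variances or the dependence structure of the variational posterior.

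\section{PRELIMINARIES}

\subsection{Sparse Linear Regression}

We observe
\[
Y=X\beta^0+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),
\]
where $X$ is a fixed $n\times p$ matrix with columns $X_j$, and $\sigma>0$ is a known constant. The true model is $\xi^0=\{j:\beta^0_j\neq0\}$, of size $s\geq1$. Both $p$ and $s$ may depend on $n$. We write $P_0$ and $\E_0$ for probability and expectation over the data, and $\E_q$ for expectation over $\beta\sim q$ with the data fixed. The relation $x_n\prec y_n$ means $x_n/y_n\to0$, and
\[
N=p\vee n,\qquad L=\log N,\qquad r=\sqrt{sL/n}.
\]
All conditions below are those of \citet{BSC}, with the same numbers.

\begin{cond}\label{c1}
$\|X_j\|_2^2\leq n$ for every $j$.
\end{cond}

\begin{cond}\label{c2}
For a constant $\lambda_0>0$ and integers $\bar p\succ s$, every vector $u$ with at most $\bar p$ nonzero entries satisfies $\|Xu\|_2^2\geq n\lambda_0\|u\|_2^2$.
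\end{cond}

\begin{cond}\label{c3}
$\log\max_j|\beta_j^0|=O(L)$.
\end{cond}

\subsection{Student-$t$ Prior and Variational Inference}

\paragraph{Prior Distribution}
Under the prior $\pi$ the coordinates are independent. Each is a centered normal variable whose precision is Gamma with constant shape $a_0$ and rate $b_n$. Thus $\beta_j$ has the Student-$t$ density
\begin{equation}\label{eq:prior}
\frac{c_0}{\tau}\Bigl(1+\frac{\beta_j^2}{\tau^2}\Bigr)^{-a_0-1/2},\qquad \tau=\sqrt{2b_n},
\end{equation}
where $c_0$ depends only on $a_0$. For $a_0>1$ its variance is $b_n/(a_0-1)$.

\paragraph{Variational Inference}
The family $\mathcal Q$ consists of all products of Student-$t$ densities, with free locations, scales and degrees of freedom. Writing $h=\beta-\beta^0$, the log-likelihood ratio is
\begin{equation}\label{eq:ell}
\ell(\beta)=\log\frac{f(Y|\beta^0)}{f(Y|\beta)}
=\frac{\|Xh\|_2^2-2\sigma\epsilon^TXh}{2\sigma^2},
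\end{equation}
where $f(\cdot|\beta)$ is the density of $\mathcal N(X\beta,\sigma^2I_n)$. For a probability density $q$ on $\mathbb R^p$, define the centered objective
\[
F(q)=\KL(q\|\pi)+\E_q\ell .
\]
It is well defined in $(-\infty,\infty]$, since $\ell\geq-\|\epsilon\|_2^2/2$. Up to terms free of $q$, it equals both the negative evidence lower bound and the Kullback--Leibler divergence $\KL(q\|\pi(\cdot|Y))$. The variational posterior $\widehat q$ is therefore a minimizer of $F$ over $\mathcal Q$.

\section{THEORETICAL RESULTS}

The hyperparameters are restricted as follows.

\begin{cond}\label{c4}
$a_0>1$, and for some constants $K,\delta>0$,
\[
N^{-K}\prec \frac{b_n}{a_0}\prec\frac{sL}{n\,p^{2+1/a_0}N^{\delta/a_0}} .
\]
\end{cond}

Conditions \ref{c1}--\ref{c3} and \ref{c4} are assumed from now on, and constants do not depend on $n$ or on the data. We begin with the optimal value of the objective.

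\begin{thm}\label{thm:elbo}
There is a constant $C_1$ such that, for all large $n$ and every $Y$,
\[
\inf_{q\in\mathcal Q}F(q)\leq C_1sL .
\]
\end{thm}

\rem This is Theorem 3.1 of \citet{BSC}, with no exceptional event. As they do, we evaluate $F$ at the prior translated to $\beta^0$. That device, and the resulting bound on the divergence, go back to \citet{DT}.

\medskip
The main result says that any distribution with an objective of this order is concentrated near $\beta^0$.

\begin{thm}\label{thm:main}
For each constant $A>0$ there is a constant $C$ such that the following holds for all large $n$, with $P_0$-probability at least $1-8/N$. Every density $q$ with $F(q)\leq AsL$ satisfies
\begin{equation}\label{eq:main}
q\bigl(\|\beta-\beta^0\|_2\geq Mr\bigr)\leq C\max\Bigl\{\frac1{M^2},\frac s{\bar p}\Bigr\}
\qquad\text{for all }M>0 .
\end{equation}
In particular, with probability tending to one, for any sequence $M_n\to\infty$,
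\begin{equation}\label{eq:bsc}
\widehat q\Bigl(\|\beta-\beta^0\|_2\geq M_n\sqrt{s\log(p\vee n)/n}\Bigr)=o(1).
\end{equation}
\end{thm}

\rem Statement \eqref{eq:bsc} is Theorem 3.2 of \citet{BSC} in full. The constant $\delta$ may be arbitrarily small, $M_n$ and $\bar p/s$ may diverge arbitrarily slowly, and $p$ may be smaller or larger than $n$.

\rem The event in Theorem \ref{thm:main} does not depend on $q$, so $q$ may depend on the data in any way. This avoids a difficulty in Lemmas A.3 and A.4 of \citet{BSC}. There, integrals of $\epsilon^TXh$ against $\widehat q$ are treated as centered normal variables, although $\widehat q$ depends on $\epsilon$.

\section{DISCUSSION}

The family $\mathcal Q$ enters the proof only because it contains the translated prior. Hence \eqref{eq:main} also holds for the minimizer over any larger family, including the exact posterior, which minimizes $F$ over all densities. It likewise holds for approximate minimizers with optimization error $O(sL)$, as does the spike-and-slab result of \citet{HZZ}. Outside Theorem \ref{thm:elbo}, the prior is used only through the independence of its coordinates and the tail bound \eqref{eq:tail} below.

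Like the original theorem, ours concerns the objective for the marginal law of $\beta$. The algorithm of \citet{BSC} minimizes a different objective, for the joint law of $\beta$ and the latent precisions, and we make no claim about its output.

\newpage
\begin{center}\textbf{\LARGE APPENDIX}\end{center}
\appendix

\section{DETAILED PROOFS}

\noindent{\bf Proof of Theorem \ref{thm:elbo}}
\begin{proof}
Take $q^*(\beta)=\pi(\beta-\beta^0)$, which belongs to $\mathcal Q$. Under $q^*$ the coordinates of $h$ are independent and centered, with variance $b_n/(a_0-1)$. By \eqref{eq:ell} and Conditions \ref{c1} and \ref{c4},
\[
\E_{q^*}\ell\leq\frac{np\,b_n}{2\sigma^2(a_0-1)}=O(sL).
\]
For real $x,y$ we have $\sqrt{1+(x+y)^2}\leq\sqrt{1+x^2}+|y|\leq(1+|y|)\sqrt{1+x^2}$. With $x=h_j/\tau$ and $y=\beta^0_j/\tau$ in \eqref{eq:prior}, this bounds $\log(q^*/\pi)$ pointwise and gives
\[
\KL(q^*\|\pi)\leq(2a_0+1)\sum_{j\in\xi^0}\log\Bigl(1+\frac{|\beta^0_j|}{\tau}\Bigr)=O(sL).
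\]
The last step holds because $\max_j|\beta_j^0|$ and $1/\tau$ are bounded by fixed powers of $N$, by Conditions \ref{c3} and \ref{c4}.
\end{proof}

For the main theorem, write $\ell_+=\max(\ell,0)$ and define
\[
\xi(\beta)=\xi^0\cup\{j:|\beta_j|>r/p\},\qquad
W(\beta)=\ell_+(\beta)+\delta L\,|\xi(\beta)|\geq0 .
\]
The threshold $r/p$ is that of \citet{SL}.

The first lemma bounds the mean of $W$. Its Jensen step is the Donsker--Varadhan inequality, used as in \citet{Zhang} and \citet{AR}. The idea that the negative part of a log-likelihood ratio costs little is classical in information theory \citep[e.g.,][]{Barron}.

\begin{lem}\label{lem:mean}
For all large $n$, with probability at least $1-2e/N$, every density $q$ satisfies
\[
\E_qW\leq F(q)+(\delta s+1)L .
\]
\end{lem}

\begin{proof}
Let $Z=\E_\pi e^{W-\ell}$, which does not depend on $q$. We may assume $F(q)<\infty$. By Jensen's inequality,
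\begin{equation}\label{eq:jensen}
\E_qW-F(q)=\E_q\log\frac{e^{W-\ell}\,\pi}{q}\leq\log Z .
\end{equation}
The upper bound in Condition \ref{c4} says that $(\tau p/r)^{2a_0}\prec 1/(pN^\delta)$. The density \eqref{eq:prior} is at most $c_0\tau^{2a_0}|\beta_j|^{-2a_0-1}$, so for large $n$,
\begin{equation}\label{eq:tail}
\pi(|\beta_j|>r/p)\leq\frac{c_0}{a_0}\Bigl(\frac{\tau p}{r}\Bigr)^{2a_0}\leq\frac1{pN^\delta}.
\end{equation}
Now $e^{W-\ell}\leq(1+e^{-\ell})N^{\delta|\xi(\beta)|}$, and $\E_0e^{-\ell(\beta)}=1$ for each fixed $\beta$. Tonelli's theorem, independence under $\pi$ and \eqref{eq:tail} give
\[
\E_0Z\leq2\,\E_\pi N^{\delta|\xi(\beta)|}\leq2N^{\delta s}\Bigl(1+\frac1p\Bigr)^{p-s}\leq2eN^{\delta s}.
\]
By Markov's inequality, $Z\leq N^{\delta s+1}$ with probability at least $1-2e/N$. Substitute this in \eqref{eq:jensen}.
\end{proof}

The second lemma bounds $W$ from below. It uses the bound on $X^T\epsilon$ familiar from the analysis of the Lasso \citep{BRT} and of spike-and-slab posteriors \citep{CSV}.

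\begin{lem}\label{lem:point}
There is a constant $C_2$, depending only on $\sigma$, $\lambda_0$ and $\delta$, such that with probability at least $1-2/N$,
\[
\min\bigl\{n\|\beta-\beta^0\|_2^2,\ \bar pL\bigr\}\leq C_2W(\beta)\qquad\text{for all }\beta\in\mathbb R^p .
\]
\end{lem}

\begin{proof}
Each $X_j^T\epsilon$ is centered normal with variance at most $n$. Hence $\|X^T\epsilon\|_\infty\leq2\sqrt{nL}$ except with probability at most $2pe^{-2L}\leq2/N$. Assume this bound, fix $\beta$, and put $\xi=\xi(\beta)$ and $D=|\xi|L\geq sL$.

If $|\xi|>\bar p$, then $\bar pL\leq W(\beta)/\delta$ and we are done. Otherwise write $h=u+w$, with $u$ supported on $\xi$ and $w$ on its complement, and let $x=\sqrt n\|u\|_2$. The definition of $\xi$ gives $\|w\|_1\leq r$. Thus $n\|w\|_2^2\leq D$, and $\|Xw\|_2^2\leq n\|w\|_1^2\leq D$ by Condition \ref{c1}. Applying Condition \ref{c2} to $u$, we get
\begin{align*}
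\|Xh\|_2^2&\geq\tfrac12\|Xu\|_2^2-\|Xw\|_2^2\geq\tfrac12\lambda_0x^2-D,\\
\epsilon^TXh&\leq2\sqrt{nL}\,\bigl(\sqrt{|\xi|}\,\|u\|_2+r\bigr)\leq2x\sqrt D+2D .
\end{align*}
Insert both in \eqref{eq:ell} and use $4\sigma x\sqrt D\leq\lambda_0x^2/4+16\sigma^2D/\lambda_0$ to obtain
\[
\tfrac14\lambda_0x^2\leq2\sigma^2\ell(\beta)+\bigl(1+4\sigma+16\sigma^2/\lambda_0\bigr)D .
\]
The claim follows, since $n\|h\|_2^2\leq x^2+D$, $\ell(\beta)\leq W(\beta)$ and $D\leq W(\beta)/\delta$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}
\begin{proof}
The conclusions of both lemmas hold with probability at least $1-(2e+2)/N\geq1-8/N$. On that event, $\|\beta-\beta^0\|_2\geq Mr$ implies $C_2W(\beta)\geq L\min\{M^2s,\bar p\}$ by Lemma \ref{lem:point}. If $F(q)\leq AsL$, then Markov's inequality and Lemma \ref{lem:mean} give
\[
q\bigl(\|\beta-\beta^0\|_2\geq Mr\bigr)
\leq\frac{C_2\,\E_qW}{L\min\{M^2s,\bar p\}}
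\leq C_2(A+\delta+1)\max\Bigl\{\frac1{M^2},\frac s{\bar p}\Bigr\}.
\]
This is \eqref{eq:main}. By Theorem \ref{thm:elbo} it applies to $\widehat q$ with $A=C_1$. Taking $M=M_n\to\infty$ and using $s/\bar p\to0$ proves \eqref{eq:bsc}.
\end{proof}

\end{document}
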